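# Which Marginal Tail Indices Can a Deep Affine Flow Produce?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tail-adaptive normalizing flows pass independent Student-$t$ and Gaussian noise through affine autoregressive layers. Their theory addresses whether each marginal is heavy-tailed. We determine how heavy the marginals can jointly be. Let $\nu_1\le\dots\le\nu_D$ be the degrees of freedom of the base. Flows with Lipschitz shifts and bounded log-scales produce the marginal tail indices $\alpha_1,\dots,\alpha_D$ if and only if $\min_j\alpha_j=\nu_1$ and
$$\sum_{j=1}^D\min\Bigl\{1,\frac{\nu_1+\dots+\nu_k}{\alpha_j}\Bigr\}\ge k\qquad\text{whenever }\nu_k<\infty .$$
Every such vector is attained exactly, with Lipschitz scales that stay arbitrarily close to one. In particular, one shared degree of freedom $\nu$ yields every vector with minimum $\nu$ and maximum at most $D\nu$. For fixed $D$ the depth we use is linear in the largest finite index, and this order is necessary.

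## 1 Introduction

Insurance losses, asset returns and weather variables often have power-law tails, with different exponents in different coordinates. These exponents decide which moments exist and how risk extrapolates beyond the sample. It is therefore useful to know which exponents a generative model can express.

Laszkiewicz, Lederer and Fischer (2022) proposed the marginal tail-adaptive flow (mTAF). It estimates the tail index of each marginal and gives the matching base coordinate that many degrees of freedom. Its layers are designed to keep light marginals light and heavy marginals heavy. This guarantee is binary, and it does not say what becomes of the indices placed in the base. We ask: *given the base, which vectors of marginal tail indices can come out of the flow?*

**Contributions.** We answer this question in every dimension and for all degrees of freedom. First, we derive inequalities that hold at every depth (Proposition 3.1). Second, we prove that they are the only constraints (Theorem 3.2). Third, we obtain the exact range of indices for mTAF and for a shared degree of freedom (Corollary 3.3). Lastly, we show that the result lies outside the theory of Lipschitz flows. Already in the plane, the extreme indices are out of reach of every bi-Lipschitz map, and reaching them with Lipschitz scales takes a depth proportional to the degrees of freedom (Proposition 3.4).

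**Notational Conventions.** Random variables are bold. The base is $\mathbf z$, its density is $q$, and the output is $\mathbf x=T(\mathbf z)$. We write $z_{-j}$ for $z$ without its $j$th entry, $\|\cdot\|$ for the maximum norm, $\langle u\rangle=1+\|u\|$, and $\mathrm{vol}$ for Lebesgue measure. Positive constants $c,C$ may change between occurrences, and $C_D$ depends only on $D$.

## 2 Background

### 2.1 Heavy-tailed Distributions

We use the moment definition of Laszkiewicz et al. (2022).

**Definition 2.1 (Tail Index).** The tail index of a real random variable $\mathbf y$ is $\sup\{\beta\ge0:\mathbb E|\mathbf y|^\beta<\infty\}$.

The index of $\|\mathbf x\|$ is the smallest marginal index of $\mathbf x$. If two variables have different indices, their sum has the smaller one.

Throughout, $\mathbf z$ has independent coordinates $\mathbf z_j\sim t_{\nu_j}$, where $t_\infty=\mathcal N(0,1)$. We list them so that $\nu_1\le\dots\le\nu_D$. Let $d_h\ge1$ be the number of finite $\nu_j$, and put
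$$W_k=\nu_1+\dots+\nu_k .$$
The first $k\le d_h$ coordinates all exceed $R$ with probability of order $R^{-W_k}$. Such sums of indices are familiar from hidden regular variation (Resnick, 2002; Das and Fasen-Hartmann, 2023). They also explain why robust estimators have lighter tails than their data (Jurečková, 1981; He et al., 1990).

### 2.2 Normalizing Flows

**Definition 2.2 (Affine Flow).** An *affine layer* is a map with components
$$T_j(z)=\mu_j(z_{<j})+\sigma_j(z_{<j})\,z_j ,$$
where $\mu_j$ is Lipschitz and $\log\sigma_j$ is continuous and bounded. An *affine flow* is a finite composition of affine layers and invertible linear maps. Its *depth* is the number of affine layers. It is *regular* if all $\sigma_j$ are Lipschitz as well.

Even a regular layer need not be Lipschitz, since the derivative of $\sigma(z_1)z_2$ in $z_1$ grows with $z_2$. Behrmann et al. (2021) study the effect of this on numerical stability.

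**Tail-Adaptive Flows.** Jaini et al. (2020) showed that layers with Lipschitz shifts and bounded scales cannot create heavy tails, and proposed a Student base. Laszkiewicz et al. (2022) treated the marginals separately. In their mTAF, the Gaussian coordinates are transformed among themselves and never see the heavy ones. Their guarantee assumes a condition on the copula entering each layer. We assume no such condition, but we do require the scales to be bounded below.

Liang et al. (2022) study tail exponents under a bi-Lipschitz assumption, and Drissi (2026) proves that the index is preserved in a one-dimensional bi-Lipschitz setting. Fassina et al. (2026) design coupling layers that preserve marginal tails. Hickling and Prangle (2024) set the tails by a separate final layer. To our knowledge, the index vectors of affine flows have not been characterized.

## 3 The Attainable Marginal Tail Indices

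We first derive the constraints and then show that they are complete. Sections 3.3 and 3.4 treat tail-adaptive architectures and the role of depth.

### 3.1 A Volume Constraint

Every affine flow is a homeomorphism that satisfies
$$c\langle z\rangle\le\langle T(z)\rangle\le C\langle z\rangle,\qquad \mathrm{vol}\,T(B)\ge c\,\mathrm{vol}\,B\tag{1}$$
for all $z$ and all Borel sets $B$. For one affine layer, the norm bounds follow coordinate by coordinate, and the volume bound follows from Fubini's theorem. Bi-Lipschitz bijections also satisfy (1), and the property is stable under composition.

**Proposition 3.1 (Necessary Conditions).** If a homeomorphism $T$ satisfies (1), the marginal tail indices $\alpha_j$ of $T(\mathbf z)$ satisfy
$$\min_j\alpha_j=\nu_1,\qquad \sum_{j=1}^D\min\{1,W_k/\alpha_j\}\ge k\quad(k=1,\dots,d_h).\tag{2}$$

*Proof.* By (1), $\|\mathbf x\|$ and $\|\mathbf z\|$ have the same index. This gives the first condition.

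Fix $k\le d_h$ and numbers $0<\beta_j<\alpha_j$. For $R\ge1$, the box $B=[R,2R]^k\times[0,1]^{D-k}$ has probability at least $cR^{-W_k}$, and $q$ varies on it by a bounded factor. By Markov's inequality there is a constant $K$ with
$$\mathbb P\bigl(|\mathbf x_j|>KR^{W_k/\beta_j}\bigr)\le \mathbb P(\mathbf z\in B)/(2D)\qquad\text{for all }j\text{ and }R .$$
So the points of $B$ with $|T_j(z)|\le KR^{W_k/\beta_j}$ for all $j$ carry at least half of its probability. They therefore have volume at least $cR^k$. Their images also have norm at most $CR$. Now (1) gives
$$R^k\le C\prod_{j=1}^D R^{\min\{1,W_k/\beta_j\}} .$$
Let $R\to\infty$ and then $\beta_j\uparrow\alpha_j$. ∎

### 3.2 There Is No Other Constraint

**Theorem 3.2 (Attainable Indices).** For $\alpha\in(0,\infty]^D$, the following are equivalent.

1. Some homeomorphism satisfying (1) produces the marginal tail indices $\alpha$.
2. Some regular affine flow produces the marginal tail indices $\alpha$.
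3. The vector $\alpha$ satisfies (2).

The flow can be chosen to preserve volume, to use only permutations as linear layers, and to have all scales in $[1-\varepsilon,1+\varepsilon]$ for any given $\varepsilon>0$. Its depth is at most $C_D(1+\alpha^*)$, where $\alpha^*$ is the largest finite $\alpha_j$.

The proof is in Appendix A. Its idea is to reverse the volume argument. The base concentrates near the coordinate subspaces, and (2) says that each box near them has no more volume than a box compatible with $\alpha$. The flow sorts points by scale, moves a large coordinate to the first position, and redistributes the volume among the other coordinates.

Sorting requires discrete decisions, which a continuous map cannot make everywhere. The main technical step shows that a depth of order $A$ confines the undecided points at distance $R$ to a set of volume $O(R^{-A})$.

### 3.3 Consequences for Tail-Adaptive Flows

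**Corollary 3.3.**

(a) *Shared degree of freedom.* If all $\nu_j$ equal $\nu<\infty$, then $\alpha$ is attainable if and only if $\min_j\alpha_j=\nu$ and $\max_j\alpha_j\le D\nu$.

(b) *mTAF.* For affine flows with the block structure of mTAF, the index vectors of the $d_h$ heavy marginals are exactly the solutions of (2) with $D$ replaced by $d_h$.

(c) *Order statistics.* For $2\le k\le d_h$, the largest possible value of the $k$th smallest index of an affine flow is
$$\min_{k\le m\le d_h}\frac{D-k+1}{m-k+1}\,W_m .$$

*Proof.* (a) The case $k=D$ of (2) says that $\alpha_j\le D\nu$ for all $j$. Each summand in the $k$th inequality is then at least $k/D$.

(b) The light outputs grow at most linearly in the Gaussian coordinates. They have index $\infty$ and contribute nothing to (2). Conversely, apply Theorem 3.2 to the heavy block and leave the Gaussian block unchanged.

(c) Lowering entries, but not below $\nu_1$, preserves (2). So it suffices to consider $k-1$ entries equal to $\nu_1$ and $D-k+1$ entries equal to some $a$. Solving (2) for $a$ gives the formula. ∎

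Liang et al. (2022) argue that a shared degree of freedom forces the same tail exponent in all directions. Their Table 1 lists bounded log-scales and Lipschitz shifts as sufficient for their assumptions. Part (a) shows that the conclusion fails for such layers.

### 3.4 The Role of Depth

In the plane, Theorem 3.2 allows a marginal of index $\nu_1+\nu_2$.

**Proposition 3.4 (Depth Is Needed).** Let $D=d_h=2$.

(a) If $T$ is bi-Lipschitz, both marginal indices are at most $\nu_2$.

(b) If $T$ is a regular affine flow of depth $n\ge1$, both are at most $\nu_2+2n-1$.

The proof is in Appendix A.5. Thus the least depth of a regular flow that turns $(\nu,\nu)$ into $(\nu,2\nu)$ has order $\nu$ as $\nu\to\infty$. Flows with constant scales are bi-Lipschitz and cannot do this at any depth.

## 4 Examples

**A trade-off.** Take two Cauchy coordinates and one Gaussian coordinate. For $a,b\ge1$, the vector $(1,a,b)$ is attainable exactly when $1/a+1/b\ge1/2$. So $(1,2,\infty)$, $(1,3,6)$ and $(1,4,4)$ are attainable, while $(1,4,5)$ is not. The joint range cannot be read off from the ranges of the single marginals.

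**The synthetic setting of mTAF.** Laszkiewicz et al. (2022) consider $D=8$, $d_h=4$ and $\nu=2$. With affine layers and their block structure, the heavy indices can be any vector in $[2,8]^4$ with minimum $2$. Without the block structure, seven of the eight marginals can have index $56/3$ at once, and no larger common value is possible.

## 5 Limitations and Extensions

**Finite networks.** The shifts and scales in our construction are Lipschitz, but they change their behavior at infinitely many scales. We do not show that finite ReLU networks attain all of (2). The necessary conditions do apply to them when their log-scales are bounded.

**Finer tail behavior.** Our index is two-sided and defined by moments. We do not prescribe upper and lower tails separately, and we do not claim that the constructed marginals are regularly varying.

**Depth and training.** We have not optimized $C_D$. The results concern what a flow can express, and do not say which indices training selects.

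## 6 Conclusion

A deep affine flow preserves norms and volumes up to constant factors. For marginal tail indices, nothing else restricts it. The base fixes the smallest index, and the other indices can take exactly the values allowed by (2). Matching the degrees of freedom to the data is therefore neither necessary nor sufficient for matching the marginal indices of the model.

## References

Behrmann, J., Vicol, P., Wang, K.-C., Grosse, R., and Jacobsen, J.-H. Understanding and mitigating exploding inverses in invertible neural networks. *AISTATS*, 2021.

Bennett, C. H. Logical reversibility of computation. *IBM Journal of Research and Development*, 17, 1973.

Das, B. and Fasen-Hartmann, V. Aggregating heavy-tailed random vectors: from finite sums to Lévy processes. arXiv:2301.10423, 2023.

Drissi, R. Lévy-flow models: heavy-tail-aware normalizing flows for financial risk management. arXiv:2604.00195, 2026.

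Fassina, T., Cardoso, G., Le Corff, S., and Romary, T. Generalizing score-based generative models for heavy-tailed distributions. arXiv:2603.00772, 2026.

He, X., Jurečková, J., Koenker, R., and Portnoy, S. Tail behavior of regression estimators and their breakdown points. *Econometrica*, 58, 1990.

Hickling, T. and Prangle, D. Flexible tails for normalizing flows. arXiv:2406.16971, 2024.

Jaini, P., Kobyzev, I., Yu, Y., and Brubaker, M. Tails of Lipschitz triangular flows. *ICML*, 2020.

Jurečková, J. Tail-behavior of location estimators. *Annals of Statistics*, 9, 1981.

Koehler, F., Mehta, V., and Risteski, A. Representational aspects of depth and conditioning in normalizing flows. *ICML*, 2021.

Laszkiewicz, M., Lederer, J., and Fischer, A. Marginal tail-adaptive normalizing flows. *ICML*, 2022. arXiv:2206.10311.

Liang, F., Hodgkinson, L., and Mahoney, M. W. Fat-tailed variational inference with anisotropic tail adaptive flows. *ICML*, 2022. arXiv:2205.07918.

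McShane, E. J. Extension of range of functions. *Bulletin of the AMS*, 40, 1934.

Resnick, S. Hidden regular variation, second order regular variation and asymptotic independence. *Extremes*, 5, 2002.

## Appendix A: Theory and Proofs

We borrow two standard ideas. Computing a label, keeping it, and undoing the computation comes from reversible computing (Bennett, 1973). Factoring linear maps into shears is classical, and Koehler et al. (2021) use such factorizations for coupling flows. In Sections A.1–A.3 we assume $D\ge2$.

### A.1 Preliminary Results

A *shear* adds a *shift* $g(z_{-j})$ to one coordinate $z_j$. It is *tame* if $g(u)/\langle u\rangle$ is bounded and Lipschitz. Lipschitz shifts are tame. We use two kinds of compositions of shears.

- A *tame flow* is a finite composition of tame shears. It has *complexity* at most $C$ if there are at most $C$ shears and each $g/\langle\cdot\rangle$ is bounded by $C$ and $C$-Lipschitz.
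- For $R\ge1$, an *$R$-program* of complexity at most $C$ is a composition of at most $C$ shears whose shifts are bounded by $CR$ and are $CR$-Lipschitz.

In both cases the *length* is the number of shears. Tame flows preserve volume, satisfy (1), and have tame inverses.

**Lemma A.1 (Tame Shears Are Affine Flows).** Up to permutations, a tame shear is a composition of two regular affine layers with scales arbitrarily close to $1$.

*Proof.* Place coordinate $j$ last and let $u=z_{-j}$. For a large constant $B$, put $\mu=B\langle u\rangle$ and $\sigma=1+g(u)/\mu$. Apply $x\mapsto x/\sigma+\mu$ and then $x\mapsto\sigma x-\mu$ to the last coordinate. The result is $z_j+(\sigma-1)\mu=z_j+g(u)$. ∎

**Lemma A.2 (Restriction and Gluing).**

(a) On $[-C_0R,C_0R]^D$, a tame flow agrees with an $R$-program of the same length. The complexity of the program depends only on $C_0$ and the complexity of the flow.

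(b) Let the sets $U_m\subset\mathbb R^{D-1}$, $m\ge0$, have mutual distances at least $1$, with $\langle u\rangle\ge2^m$ on $U_m$. Let $g_m$ be bounded by $C2^m$ and $C2^m$-Lipschitz. Then a single tame shift, with constants at most $2C$, agrees with $g_m$ on every $U_m$.

*Proof.* (a) All intermediate points stay in a cube of radius $CR$. Compose each shift with the projection onto that cube.

(b) On $\bigcup_m U_m$, the function $g_m/\langle\cdot\rangle$ is bounded by $C$ and $2C$-Lipschitz. A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant (McShane, 1934). Extend it and truncate at $\pm C$. ∎

### A.2 Making Discrete Decisions

Write $x\equiv x'$ if $x$ and $x'$ agree in coordinates $2,\dots,D$. The first coordinate will record the decisions.

**Lemma A.3 (Branching on the Scale).** Let $A,C_0\ge1$ and fix a coordinate $i$. For each $m\ge3$, let $\Phi_m$ be a $2^m$-program of complexity at most $C_0$ and length at most $N$. There are a tame flow $T$ and a Borel set $E$ with
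$$\mathrm{vol}\bigl(E\cap\{\|z\|\ge r\}\bigr)\le Cr^{-A}\qquad(r\ge1)\tag{3}$$
such that every $z\notin E$ with $z_i\ge16$ and $\|z\|\le C_0z_i$ satisfies
$$T(z)\equiv\Phi_m(z)\quad\text{for some $m$ with }2^m\le z_i\le2^{m+1}+1 .$$
The constant $C$ and the complexity of $T$ depend only on $A,C_0,D$. The length of $T$ is at most $C_D(A+N)$.

*Proof.* **Step 1: Separating the scales.** For $n\ge1$, let $I_n=[2^n,2^n+1]$ and $J_n=[2^n+1,2^{n+1}]$. Let $b$ be the continuous function that equals $1$ on $(-\infty,2]$, equals $2^n$ on $J_n$, and is affine on $I_n$. Its slope on $I_n$ is $2^{n-1}$. Both $b(t)$ and $|b'(t)|$ are at most $\langle t\rangle$, so constant rescalings of $b$ give tame shifts.

Choose a coordinate $i'\ne i$, put $\kappa=20C_0$, and let $k$ be the least even integer with $k\ge A+D$. Starting from $y_{-1}=z_{i'}$ and $y_0=z_i$, overwrite $y_{l-1}$ by
$$y_{l+1}=y_{l-1}+\tfrac32\kappa^{l+1}\,b(y_l/\kappa^l),\qquad l=0,\dots,k+1 .$$
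This defines a tame flow $H$ whose $i$th output is $y_{k+2}$. The numbers $\eta_l=y_l/\kappa^l$ obey
$$\eta_1=\tfrac32b(\eta_0)+z_{i'}/\kappa,\qquad \eta_{l+1}=\tfrac32b(\eta_l)+\kappa^{-2}\eta_{l-1}\quad(l\ge1).\tag{4}$$

Suppose that $2^n\le z_i<2^{n+1}$ with $n\ge4$, and that $\|z\|\le C_0z_i$. Then $|z_{i'}|/\kappa\le2^n/10$. Also $\kappa^{-2}|\eta_{l-1}|\le2^n/200$ as long as $|\eta_{l-1}|\le2^{n+1}$. By induction, all $\eta_l$ lie in $J_{n-1}\cup I_n\cup J_n$, and:

- if $\eta_l\in I_n$, then $\eta_{l+1}\in[0.65\cdot2^n,\,1.6\cdot2^n]$;
- if $\eta_l\in J_m\setminus I_n$ with $m\in\{n-1,n\}$, then $\eta_{l+1}\in[1.4\cdot2^m,\,1.6\cdot2^m]\subset J_m\setminus I_n$.

In the second case, $m=n-1$ occurs only when $l\ge1$ and $z_i\in I_n$.

Let $E_n$ be the set of these $z$ for which $\eta_0,\dots,\eta_k$ all lie in $I_n$. Fix $z_{-i}$. By (4), on $E_n$ the value $\eta_k$ is given by one affine function of $z_i$, with slope at least $2^{(n-1)k}$. Since $I_n$ has length $1$, the coordinate $z_i$ is confined to an interval of length $2^{-(n-1)k}$. Hence
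$$\mathrm{vol}\,E_n\le C2^{n(D-1-k)}\le C2^{-nA},$$
and $E=\bigcup_nE_n$ satisfies (3).

For $z\notin E$ we have found an $m$ with $2^m\le z_i\le2^{m+1}+1$ and
$$H_i(z)\in\kappa^{k+2}\,[1.4\cdot2^m,\,1.6\cdot2^m].\tag{5}$$
The intervals in (5) are more than $1$ apart for different $m$.

**Step 2: Running the programs.** By Lemma A.2(a), $\Phi_m\circ H^{-1}$ agrees with a $2^m$-program $\Phi_m'$ at all points $H(z)$ that received the label $m$. The complexity is bounded uniformly in $m$. Insert zero shears so that all $\Phi'_m$ update the same sequence of coordinates. This multiplies the length by at most $D$.

Choose $C_1\ge1$ such that $H(z)$ and all intermediate points of $\Phi_m'$ started there have norm at most $C_12^m$. Put $K=4C_1$. Each of the following shears is made tame by Lemma A.2(b).

First add $K2^m$ to every coordinate other than $i$, reading $m$ from (5). These coordinates now lie in $[3C_12^m,5C_12^m]$, and these intervals are also more than $1$ apart. Then add $K2^m$ to coordinate $i$, reading $m$ from coordinate $i'$. The state is now $w+K2^m(1,\dots,1)$ with $w=H(z)$.

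Next apply the shears of $\Phi'_m$ to $w$. Every coordinate of the state stays in $[3C_12^m,5C_12^m]$, so each shear can read $m$ from a coordinate that it does not change. Finally, subtract $K2^m$ from coordinates $2,\dots,D$, reading $m$ from coordinate $1$. The output is $\Phi_m(z)+K2^me_1$. The total length is at most $C_D(k+N)$. ∎

**Corollary A.4 (Branching on a Test).** Let $R\ge4$ be a power of $2$. Let $\Phi^0,\Phi^1$ be $R$-programs of complexity at most $C_0$ and length at most $N$. Fix $A\ge1$, a coordinate $j$ and a threshold $\tau\ge0$. There is an $R$-program $\Phi$ such that every $z\in[-R,R]^D$, outside a set of volume $CR^{-A}$, satisfies one of the following:

- $|z_j|\le\tau+1$ and $\Phi(z)\equiv\Phi^0(z)$;
- $|z_j|\ge\tau$ and $\Phi(z)\equiv\Phi^1(z)$.

The constant $C$ and the complexity of $\Phi$ depend only on $A,C_0,D$. Its length is at most $C_D(A+N)$.

*Proof.* Let $\chi$ be $|z_j|-\tau$ truncated to $[0,1]$. Let $G$ add $6R(1+\chi)$ to a coordinate $i\ne j$. That coordinate then lies in $[5R,13R]$. It lies in $[5R,7R]$ if $\chi=0$, and in $[11R,13R]$ if $\chi=1$.

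Apply Lemma A.3 with the program $\Phi^0\circ G^{-1}$ for $2^m=4R$, the program $\Phi^1\circ G^{-1}$ for $2^m=8R$, and the identity otherwise. Only these two labels can occur. The first implies $\chi<1$, and the second implies $\chi>0$. Restrict the resulting flow by Lemma A.2(a), and apply it after $G$. Since $G$ preserves volume, (3) bounds the exceptional set. ∎

### A.3 Redistributing Volume

We first work with the logarithms of side lengths. A *mixer* on $[0,1]^n$ replaces two entries $(s_i,s_j)$ by
$$\bigl(\gamma(s_i+s_j),\ s_i+s_j-\gamma(s_i+s_j)\bigr).$$
Here $\gamma:[0,2]\to[0,1]$ is nondecreasing and $1$-Lipschitz, with $\gamma(0)=0$ and $\gamma(2)=1$. Mixers map the cube to itself, preserve the coordinatewise order, and are $2$-Lipschitz.

**Lemma A.5 (Mixers).** Let $f_1,\dots,f_n:[0,n]\to[0,1]$ be nondecreasing, with $\sum_jf_j(S)=S$. A composition of at most $n^2$ mixers sends every $s\in[0,1]^n$ to $(f_j(S))_j$, where $S=\sum_js_j$.

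*Proof.* Call $(\phi_j)_j$ a *profile* if the $\phi_j$ are nonnegative functions on $[0,n]$ that sum to $1$ almost everywhere and each have integral $1$. Its *path* is $S\mapsto(\int_0^S\phi_j)_j$. The $f_j$ are $1$-Lipschitz with $f_j(0)=0$ and $f_j(n)=1$. So they form the path of the profile $\psi_j=f_j'$.

First apply the mixer with $\gamma(x)=\min\{x,1\}$ to all pairs $i<j$ in lexicographic order. This fills the coordinates one after another. It sends $s$ to the point with parameter $S$ on the path of the profile $\phi_j=1_{[j-1,j)}$.

Suppose two profiles $\phi,\tilde\phi$ differ only in entries $i$ and $j$. Since $0\le\tilde\phi_i\le\phi_i+\phi_j$, the formula
$$\gamma\Bigl(\int_0^S(\phi_i+\phi_j)\Bigr)=\int_0^S\tilde\phi_i$$
defines a mixer, and it carries the first path to the second. It remains to change $\phi$ into $\psi$ two entries at a time.

Assume that $\phi_l=\psi_l$ for $l<j$. For $i=j+1,\dots,n$ in turn, put
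$$\delta=\min\{\phi_i,(\psi_j-\phi_j)_+\},\qquad \delta'=\theta\,(\phi_j-\psi_j)_+ .$$
Choose $\theta\in[0,1]$ so that $\int\delta'=\int\delta$, which is possible because $\int\phi_j=\int\psi_j$. Add $\delta-\delta'$ to $\phi_j$ and subtract it from $\phi_i$. The result is again a profile.

At the end, all $\phi_i$ with $i>j$ vanish wherever $\phi_j<\psi_j$. Since $\sum_{i\ge j}\phi_i=\sum_{i\ge j}\psi_i$, that set is null. Hence $\phi_j\ge\psi_j$, and equality of the integrals gives $\phi_j=\psi_j$ almost everywhere. In total we used $n(n-1)$ mixers. ∎

**Lemma A.6 (Reshaping).** Let $f_2,\dots,f_D$ be as in Lemma A.5 with $n=D-1$, and let $M$ be the number of mixers. For all large $R$, with $\rho=\log R$, there is an $R$-program $P$ of complexity at most $C_D$ with the following property. If $\|w\|\le R$ and $|w_D|\le R\rho^{-M}$, then
$$|P_j(w)|\le\rho^{C_D}R^{f_j(S)}\quad(j\ge2),\qquad\text{where } S=\frac1\rho\sum_{j\ge2}\log^+|w_j| .$$

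*Proof.* The three shears
$$x\leftarrow x+\lambda y,\qquad y\leftarrow y-x/\lambda,\qquad x\leftarrow x+\lambda y$$
send $(x,y)$ to $(\lambda y,-x/\lambda)$. For $\lambda=1$ this is a signed swap. A signed swap followed by these three shears gives $(-\lambda x,-y/\lambda)$, which we call a *squeeze*. We truncate all its shifts at $\pm2e^{2M}R$. This has no effect if the inputs and the intended outputs have size at most $e^{2M}R$.

Begin by squeezing $(w_1,w_D)$ with $\lambda=\rho^{-M}$. This makes room in the first coordinate. Put $h_l=R\rho^{\,l-1-M}$. We perform one round for each mixer, and maintain before round $l$ the bounds
$$|w_1|\le2h_l,\qquad |w_j|\le e^{2(l-1)}R\quad(j\ge2).$$

For the current state, let $s_j=\min\{1,\rho^{-1}\log^+|w_j|\}$, $j\ge2$. Then $|w_j|\le e^{2(l-1)}R^{s_j}$. Suppose the $l$th mixer acts on $(i,j)$ and sends $s$ to $s'$. Let $a=\rho(s_i'-s_i)\in[-\rho,\rho]$, which is a Lipschitz function of $(w_i,w_j)$ with an absolute constant.

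Add $h_la$ to $w_1$. Now $|w_1/h_l-a|\le2$ and $|w_1|\le(\rho+2)h_l\le2h_{l+1}$. Then squeeze $(w_i,w_j)$, taking $\log\lambda$ to be $w_1/h_l$ truncated to $[-\rho,\rho]$. Since $|\log\lambda-a|\le2$, the new values satisfy
$$|w_i|\le e^{2l}R^{s_i'},\qquad |w_j|\le e^{2l}R^{s_j'} .$$
The bounds are maintained, and the new vector $s$ is at most $s'+2M/\rho$ in every entry.

The initial squeeze raised $s_D$ by at most $M\log\rho/\rho$. Because mixers are order preserving and Lipschitz, the final vector satisfies $s_j\le f_j(S)+C_D\log\rho/\rho$. This is the claimed estimate.

It remains to check the shifts. The shift $h_la$ is bounded by $R$ and is $CR$-Lipschitz. In a squeeze, the derivative of the shift $\lambda^{\pm1}y$ in $y$ is at most $R$. Wherever the shift is not truncated, its derivative in $w_1$ through $\lambda$ is at most $2e^{2M}R/h_l$. Since $h_l\ge1$ for large $R$, we have an $R$-program. ∎

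### A.4 Proof of the Main Result

*Proof of Theorem 3.2.* Statement 2 implies statement 1, which implies statement 3 by Proposition 3.1. Assume now that $\alpha$ satisfies (2).

**Step 1: Reductions.** The inequality for $k=d_h$ shows that at least $d_h$ entries of $\alpha$ are finite. For each infinite entry, pass one Gaussian coordinate through unchanged. The remaining coordinates still satisfy (2). So we may assume that all $\alpha_j$ are finite and, after a permutation, that $\alpha_1=\nu_1$. If $D=1$, the identity works. Assume $D\ge2$.

For each remaining Gaussian coordinate, redefine the number $\nu_j$ as $\max\{\nu_{d_h},\alpha^*\}$, without changing its law. The inequalities in (2) then hold for all $k\le D$. In particular, $\alpha_j\le W_D$ for all $j$. By independence, the function
$$\Lambda(z)=\prod_{j=1}^D\max\{1,|z_j|\}^{\nu_j}$$
satisfies $\mathbb E\,\Lambda(\mathbf z)^\theta<\infty$ for all $0<\theta<1$. Fix $A=\alpha^*+1$.

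**Step 2: The target boxes.** Let
$$F(t)=\sum_{j\ge2}\min\{1,t/\alpha_j\}.$$
This function is concave and nondecreasing, and (2) says that $1+F(W_k)\ge k$. For $S\in[0,D-1]$, let $t(S)$ be the least $t\ge0$ with $F(t)=S$. The functions $f_j(S)=\min\{1,t(S)/\alpha_j\}$, $j\ge2$, satisfy the assumptions of Lemma A.5.

We claim that
$$\sum_js_j\le1+F\Bigl(\sum_j\nu_js_j\Bigr)\qquad\text{for }s\in[0,1]^D\text{ with }\sum_js_j\ge1.\tag{6}$$
Write $\sum_js_j=k+\theta$ with $1\le k<D$ and $\theta\in[0,1]$. Since the $\nu_j$ are sorted, $\sum_j\nu_js_j\ge(1-\theta)W_k+\theta W_{k+1}$. Monotonicity and concavity of $F$ give (6).

**Step 3: One scale.** Let $R$ be a large power of $2$, and let $\rho$, $M$ and $P$ be as in Lemma A.6. Nest Corollary A.4 to depth $2D$, testing every coordinate against the two thresholds $R/100$ and $R\rho^{-M-1}$.

At each leaf of this decision tree, call a coordinate *large* if the tests certify $|z_j|\ge R/100$. Call it *small* if they certify $|z_j|\le R\rho^{-M-1}+1$. If the leaf has a large coordinate and a different small one, move them to positions $1$ and $D$ by signed swaps and apply $P$. At the other leaves do nothing.

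This gives an $R$-program $Q_R$ of length at most $C_DA$, with complexity bounded independently of $R$. Its exceptional set in $[-R,R]^D$ has volume at most $CR^{-A}$.

Consider a nonexceptional point $z$ with
$$R/68\le\|z\|\le R,\qquad \min_j|z_j|<R\rho^{-M-1}.\tag{7}$$
For large $R$, the tests must declare a largest coordinate large and a smallest coordinate small. No coordinate is both, and small coordinates have size at most $R\rho^{-M}$. So Lemma A.6 applies.

Take $s_j=\rho^{-1}\log^+|z_j|$, and raise the entry of the chosen large coordinate to $1$. This changes that entry by at most $\rho^{-1}\log100$. By (6), the number $S$ in Lemma A.6 satisfies $S\le F(t)$ with $t=(\log\Lambda(z)+C)/\rho$. Hence $f_j(S)\le t/\alpha_j$, and
$$|Q_R(z)_j|\le C\rho^{C}\Lambda(z)^{1/\alpha_j}\qquad(j\ge2).\tag{8}$$

**Step 4: All scales.** Define a tame flow $y=\Psi(z)$ by
$$y_j=z_j-z_1\quad(j\ge2),\qquad y_1=z_1+8\max_{j\ge2}|y_j| .$$
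Suppose that $\min_j|z_j|\le\|z\|/2$. Then two coordinates of $z$ differ by at least $\|z\|/2$, so $\max_{j\ge2}|y_j|\ge\|z\|/4$. It follows that
$$\|z\|\le y_1\le17\|z\|,\qquad \|y\|\le2y_1 .$$

Apply Lemma A.3 with $i=1$ to the programs $Q_{2^{m+2}}\circ\Psi^{-1}$. Here $\Psi^{-1}$ is restricted by Lemma A.2(a), and we use the identity for small $m$. Let $T$ be $\Psi$ followed by the resulting flow. The union $E$ of all exceptional sets, expressed in the variable $z$, satisfies (3).

Let $z\notin E$ have large norm. If $\min_j|z_j|\le\|z\|/2$, then $T(z)\equiv Q_R(z)$ for some $R=2^{m+2}$ with $R/68\le\|z\|\le R$. If the second condition of (7) also holds, (8) applies. In all other cases,
$$\|z\|\le C(\log\|z\|)^{M+1}\min_i|z_i|,\qquad \min_i|z_i|\le\Lambda(z)^{1/W_D}\le\Lambda(z)^{1/\alpha_j},$$
and we use the norm bound in (1). Altogether, for all $z$ and all $j\ge2$,
$$|T_j(z)|\le C\bigl(1+\log\langle z\rangle\bigr)^{C}\Lambda(z)^{1/\alpha_j}+C\langle z\rangle1_E(z).$$

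The logarithmic factor is bounded by a constant times an arbitrarily small power of $\Lambda$. So the first term has finite moments of all orders below $\alpha_j$. Since $q$ is bounded, (3) gives the second term finite moments of all orders below $A$. Thus $\mathbf x_j$ has index at least $\alpha_j$ for $j\ge2$. By Proposition 3.1, the same is true for $j=1$.

**Step 5: Exact values.** By Proposition 3.1, some output has index exactly $\nu_1$. By Step 4, its prescribed index is also $\nu_1$. After a swap we may assume that it is $\mathbf x_1$.

To each $\mathbf x_j$ whose index exceeds $\alpha_j$, add $\langle\mathbf x_1\rangle^{\nu_1/\alpha_j}$. This shift is Lipschitz because $\alpha_j\ge\nu_1$. It has index exactly $\alpha_j$, and hence so does the sum.

The complete map consists of permutations and at most $C_D(1+\alpha^*)$ tame shears. Lemma A.1 turns it into a regular affine flow with the stated properties. ∎

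### A.5 Proof of Proposition 3.4

*Proof.* In both cases $T$ is a homeomorphism satisfying (1). Fix $j\in\{1,2\}$. We first show that, for some $\varepsilon>0$, there are points $z$ on the coordinate axes with arbitrarily large norm and $|T_j(z)|\ge\varepsilon\|z\|$.

Suppose not. Then for each $\delta\in(0,1)$ there is an $r$ such that the image of the axes misses both convex sets
$$U_\pm=\{x:\ \pm x_j>\max\{r,\delta\|x\|\}\}.$$
Each of them is connected, so it lies in the image of a single open quadrant. Hence some quadrant $Q$ is mapped into the complement of $U_+\cup U_-$.

By (1), the set $T(Q\cap[-R,R]^2)$ has area at least $cR^2$ and lies in $[-CR,CR]^2$. The part of that square outside $U_+\cup U_-$ has area at most $4C^2\delta R^2+4CrR$. For small $\delta$ and large $R$, this is a contradiction.

Now take such a point $z$ and put $R=\|z\|$.

(a) If $T$ is Lipschitz, then $|T_j|\ge\varepsilon R/2$ on a square of side $cR$ centered at $z$. This square has probability at least $cR^{-\nu_2}$.

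(b) A regular layer is $CR$-Lipschitz on a square of radius $O(R)$ about the origin. So $T$ is $CR^n$-Lipschitz on $[-2R,2R]^2$, and $|T_j|\ge\varepsilon R/2$ on a square of side $cR^{1-n}$ centered at $z$. The density there is at least $cR^{-\nu_2-1}$. The square therefore has probability at least $cR^{-(\nu_2+2n-1)}$.

In each case the lower bound holds along a sequence $R\to\infty$. By Markov's inequality, all moments of $\mathbf x_j$ of order above the stated exponent are infinite. ∎
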